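# Weakly continuous monotone mappings on $L^p$ and complementarity problems: the sharp range $4/3\le p\le 4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality mapping of $L^p(0,1)$ is not weakly sequentially continuous unless $p=2$, so regularization by it destroys weak continuity. We prove that, for $1<p<\infty$, a weakly sequentially continuous monotone mapping of $L^p(0,1)$ onto its dual exists if and only if $4/3\le p\le4$. In this range we construct one that is bijective, coercive and uniformly monotone on bounded sets. Outside it, no maximal monotone operator with weakly sequentially closed graph has interior points in both its domain and its range. We apply this to closed convex cones with nonempty interior and weakly sequentially closed complementarity set, in spaces isomorphic to $L^p$. On such a cone, a continuous monotone complementarity problem can have a unique solution for all data, depending weakly sequentially continuously on the data, exactly when $4/3\le p\le 4$.

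2020 *Mathematics Subject Classification.* Primary 47H05; Secondary 46B20, 47J20, 90C33.

*Keywords.* Complementarity problem, Monotone operator, Weak continuity, Duality mapping, Regularization.

## 1. Introduction

Complementarity problems describe optimality conditions, economic equilibria and obstacle problems in a common form. Let $K$ be a closed convex cone in a reflexive Banach space $X$, and let $K^*=\{y\in X^*:\langle x,y\rangle\ge0\ \forall x\in K\}$. Given $F:K\to2^{X^*}$ and $q\in X^*$, the problem $\mathrm{CP}(F,q)$ asks for $x$ and $y\in F(x)$ such that

$$x\in K,\qquad y-q\in K^*,\qquad \langle x,y-q\rangle=0. \tag{1}$$

Karamardian [9] proved existence on general cones under a compactness condition, and Saigal [18] treated multivalued mappings in $\mathbb R^n$. For monotone mappings in finite dimensions, Karamardian [10] derived solvability from suitable forms of feasibility. Sahu et al. [17] studied (1) in infinite dimensions, together with the regularized mapping $F+\varepsilon J$, where $J$ is the duality mapping. Regularization of this kind goes back to Browder [4]. Kumar, Sahu and Pani [11] work with mappings that are upper semicontinuous for the weak topologies. They regularize within this class, and they ask how far their finite dimensional results on monotone mappings extend to reflexive spaces.

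This approach needs a regularizing mapping that is itself weakly continuous, and [11] uses $J$ for the purpose. The spaces $\ell^p$ do have a weakly continuous duality mapping for a suitable gauge, a fact exploited by Browder [3]. However, Opial [13] showed that $L^p$ has none for $p\ne2$. Example 2.3 below shows that the regularized problem of [11] can then be unsolvable. It is therefore natural to ask whether some other monotone mapping can replace $J$. More basically, can a weakly continuous monotone problem in $L^p$ be solvable for all data?

In this paper we answer both questions. For $1<p<\infty$ and $p'=p/(p-1)$, we prove the following.

> *There is a weakly sequentially continuous monotone mapping of $L^p(0,1)$ onto $L^{p'}(0,1)$ if and only if $4/3\le p\le4$.*

Inside the range, our mapping has the growth and coercivity of $f\mapsto|f|^{p-2}f$, and it regularizes monotone problems on every closed convex cone. Outside the range, the obstruction applies to all maximal monotone operators with weakly sequentially closed graph. These may be multivalued and nonlocal, and no growth, coercivity or variational structure is assumed.

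The closest earlier result known to us is Opial's, which concerns duality mappings only. Our construction weights martingale differences by a power of the running square function, a classical device in martingale inequalities (see Garsia [8]). The new point is that the resulting nonlinear mapping is monotone for $2\le p\le4$. It is triangular, like the causal monotone operators of systems theory [6]. The obstruction rests on a nonlinear analogue of the fact that the entries of a positive semidefinite $n\times n$ matrix sum to at most $n$ times its trace. For a converse result of a different kind, on linear variational inequalities in Hilbert space, see Ernst and Théra [7].

Section 2 contains the definitions and the known results that we use. Section 3 gives the construction, and Section 4 proves that the range is sharp. Section 5 applies both results to complementarity problems.

## 2. Preliminaries

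All spaces are real, $X$ is a reflexive Banach space, $1<p<\infty$ and $L^p=L^p(0,1)$. Weak convergence is written $\rightharpoonup$, and Hilbert norms are written $|\cdot|$. The duality mapping of $L^p$ is $Jf=\|f\|^{2-p}|f|^{p-2}f$.

We identify an operator $T:X\to2^{X^*}$ with its graph. It is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in T$, and *maximal monotone* if it has no proper monotone extension. The normal cone operator of $K$ is
$$N_K(x)=\{-k:\ k\in K^*,\ \langle x,k\rangle=0\}\quad(x\in K),$$
with empty values off $K$. Up to sign, its graph is the complementarity set of $K$. Thus $x$ solves (1) exactly when $q\in(F+N_K)(x)$. Problem (1) is *feasible* when $q$ belongs to
$$Q(F)=F(K)-K^*.$$

**Definition 2.1.**

(a) A mapping $G$ is *weakly continuous* if $x_i\rightharpoonup x$ implies $Gx_i\rightharpoonup Gx$.

(b) An operator $T$ is *weakly closed* if $(x_i,y_i)\in T$, $x_i\rightharpoonup x$ and $y_i\rightharpoonup y$ imply $(x,y)\in T$.

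(c) A mapping $F:K\to2^{X^*}$ is *admissible* if it is weakly closed, has nonempty convex values, and is bounded on bounded sets.

**Remark 2.2.** These notions are sequential throughout. A weakly continuous mapping is admissible. So is any mapping with nonempty convex weakly compact values that is upper semicontinuous for the weak topologies, as in [11].

**Example 2.3.** Let $p>2$ and $K=X=L^p((0,1)^2)$. We construct $F:X\to X^*$, continuous for the weak topologies, such that $\langle x,Fx-F0\rangle\ge0$ for all $x$ but $F+J$ has no zero. Thus [11, Theorem 4.2] fails, with compactness understood in the weak topologies as in its proof.

For $1\le t<\infty$, let $v_t(r,s)=-2$ if the fractional part of $tr+s$ is less than $1/3$, and $v_t(r,s)=1$ otherwise. With $v_\infty=0$, the path $t\mapsto v_t$ is weakly continuous on $[1,\infty]$. The unique solution $z_t$ of $z+Jz=v_t$ takes two values $-a$ and $b$, on sets of measure $1/3$ and $2/3$. These values do not depend on $t$. The function $s\mapsto s+\|z_t\|^{2-p}s^{p-1}$ is strictly convex and increasing for $s\ge0$, and it sends $0,b,a$ to $0,1,2$. Hence $a<2b$, and $m=\int z_t>0$.

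Choose a continuous $\tau:\mathbb R\to[1,\infty]$ that equals $1$ on $(-\infty,m/2]$ and is infinite exactly on $[m,\infty)$. Choose a continuous $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[m/2,\infty)$. Writing $\bar x=\int x$, put
$$Fx=x-v_{\tau(\bar x)}-(5/m)\psi(\bar x).$$
If $\bar x\le m/2$, then $\langle x,Fx-F0\rangle=\|x\|_2^2+(5/m)(1-\psi(\bar x))\bar x\ge0$. Otherwise this pairing is at least $\|x\|_2^2-3\|x\|_2+5/2>0$.

Suppose that $Fx+Jx=0$. If $\bar x\ge m$, then $x+Jx=0$, so $x=0$, which is impossible. If $\bar x<m$ and $t=\tau(\bar x)$, then $(x+Jx)-(z_t+Jz_t)$ is a nonnegative constant. Strict monotonicity gives $\bar x\ge m$, again a contradiction.

We use the following standard facts, due to Minty, Browder and Rockafellar.

**Lemma 2.4** (see [15, 16]). *Let $T$ be maximal monotone on $X$.*

(a) *$T$ is bounded on a neighbourhood of each interior point of $\operatorname{dom}T$.*

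(b) *If $S$ is maximal monotone and $\operatorname{dom}S$ meets $\operatorname{int}\operatorname{dom}T$, then $S+T$ is maximal monotone. Every continuous monotone mapping defined on all of $X$ is maximal monotone.*

(c) *If $\langle x,y\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ with $(x,y)\in T$, then $T$ is onto.*

(d) *If $X$ is $L^p$ or a Hilbert space, then $T+\varepsilon J(\cdot-x_0)$ is onto for all $\varepsilon>0$ and $x_0\in X$.*

Two known consequences are included with their proofs.

**Corollary 2.5.**

(a) *Let $T$ be maximal monotone on $X$ with $0\in\operatorname{int}\operatorname{dom}T$, and let $U$ be a bounded linear operator from a Hilbert space $H$ into $X$. Then $U^*TU$ is maximal monotone.*

(b) *Let $F$ be monotone on $K$, and either admissible or single-valued and continuous. Then $F+N_K$ is maximal monotone.*

*Proof.* (a) On $H\times X$, add the normal cone operator of the graph of $U$ to $(a,x)\mapsto\{0\}\times T(x)$. The sum is maximal monotone by Lemma 2.4(b). Its value at $(a,Ua)$ is $\{(U^*w,y-w):w\in X^*,\ y\in T(Ua)\}$. If $(a,b)$ is monotonically related to $U^*TU$, then $((a,Ua),(b,0))$ is monotonically related to this sum and so belongs to it. Hence $b\in U^*T(Ua)$.

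(b) Let $(x,q)$ be monotonically related to $F+N_K$. Since $N_K(0)=-K^*$ is a cone, $\langle x,k\rangle\ge0$ for all $k\in K^*$, so $x\in K$. Suppose that the weakly compact convex set $F(x)-q$ misses $-N_K(x)$. Separation gives $d$ in the closed cone generated by $K-x$ with $\sup_{y\in F(x)}\langle d,y-q\rangle<0$. By approximation and scaling we may take $d\in K-x$. For $0<t\le1$ and $y_t\in F(x+td)$ we have $\langle d,y_t-q\rangle\ge0$. As $t\to0$, a subsequence of $y_t$ converges weakly to a point of $F(x)$, which is a contradiction. $\square$

Let $(h_k)_{k\ge1}$ be the Haar system in its usual order, with $\|h_k\|_\infty=1$, and let $I_k$ be the supporting interval of $h_k$. For $f=\sum c_kh_k$, put $Df(t)=(c_kh_k(t))_{k\ge1}$.

**Lemma 2.6.**

(a) (Paley; see [12].) *For $1<r<\infty$, a Haar series $f$ converges in $L^r$ if and only if $Df\in L^r(\ell^2)$, and $\|Df\|_{L^r(\ell^2)}$ is an equivalent norm on $L^r$. Moreover $\int f\varphi=\int\langle Df,D\varphi\rangle$ for $f\in L^r$ and $\varphi\in L^{r'}$.*

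(b) (Khintchine; see [12].) *For $p\ge2$ there is $B_p\ge1$ such that the Rademacher functions satisfy $|a|\le\|\sum a_kr_k\|_p\le B_p|a|$ for all $a\in\ell^2$.*

(c) (See [1].) *For $1<r\le2$ and $y,w\in L^r$,*
$$\|y+w\|^2\ge\|y\|^2+2\langle w,Jy\rangle+(r-1)\|w\|^2.$$

## 3. Existence of Weakly Continuous Monotone Bijections

We first work in $\ell^2$. Let $2\le p\le4$ and $\alpha=(p-2)/2\in[0,1]$. Let $P_k$ be the projection onto the first $k$ coordinates, and define
$$g(a)_k=|P_ka|^{2\alpha}a_k,\qquad a\in\ell^2. \tag{2}$$
For $p=2$, this is the identity.

**Lemma 3.1.** *For $2\le p\le4$ and $a,b\in\ell^2$, we have $|g(a)|\le|a|^{p-1}$ and*
$$|g(a)-g(b)|\le3(|a|+|b|)^{p-2}|a-b|,\qquad \langle a-b,g(a)-g(b)\rangle\ge\tfrac1{64}|a-b|^p. \tag{3}$$

*Proof.* The first bound is clear, and we may assume $\alpha>0$. Since $gP_n=P_ng$, it suffices to prove (3) in $\mathbb R^n$. By continuity we may assume $a_1\ne b_1$. Put $h=a-b$ and $x=b+th$. For all but at most one $t\in[0,1]$ we have $x_1\neq0$, and then $g$ is smooth near $x$. With $s_k=|P_kx|^2$, $m_k=\langle P_kx,h\rangle$ and $s_0=m_0=0$,
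$$(g'(x)h)_k=s_k^\alpha h_k+2\alpha s_k^{\alpha-1}m_kx_k .$$

Since $m_k^2\le s_k|h|^2$, the vector formed by the second terms has squared norm at most
$$4\alpha^2|h|^2\sum_k s_k^{2\alpha-1}(s_k-s_{k-1})\le4s_n^{2\alpha}|h|^2.$$
Here the sum is bounded by $s_n^{2\alpha}$ if $2\alpha\ge1$, and by $\int_0^{s_n}s^{2\alpha-1}ds$ otherwise. Thus $|g'(x)h|\le3|x|^{p-2}|h|$, and integration in $t$ gives the first inequality in (3).

Next, $x_kh_k=m_k-m_{k-1}$ and $2m_k(m_k-m_{k-1})\ge m_k^2-m_{k-1}^2$. Summation by parts gives
$$\langle h,g'(x)h\rangle\ge\sum_ks_k^\alpha h_k^2+\alpha\sum_{k<n}\big(s_k^{\alpha-1}-s_{k+1}^{\alpha-1}\big)m_k^2+\alpha s_n^{\alpha-1}m_n^2\ge\sum_ks_k^\alpha h_k^2 .$$
The last step uses $\alpha\le1$, that is, $p\le4$.

By orthogonal projection, there are numbers $t_k$ with $|P_k(b+th)|\ge|t-t_k|\,|P_kh|$ for all $t$. Also $|t-t_k|\ge1/4$ on at least half of $[0,1]$. Integrating in $t$, we obtain
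$$\langle h,g(a)-g(b)\rangle\ge\frac1{32}\sum_k|P_kh|^{2\alpha}h_k^2\ge\frac1{32}\int_0^{|h|^2}s^\alpha\,ds\ge\frac1{64}|h|^p.\qquad\square$$

**Theorem 3.2.** *Let $X$ be isomorphic to $L^p$, where $4/3\le p\le4$. Then there are a bijection $\Phi:X\to X^*$ and constants $c,C>0$ such that*

(i) *$\Phi$ and $\Phi^{-1}$ are weakly continuous, and uniformly continuous in norm on bounded sets;*

(ii) *$\|\Phi x\|\le C\|x\|^{p-1}$ and $\langle x,\Phi x\rangle\ge c\|x\|^p$ for all $x\in X$;*

(iii) *for each bounded set $B$ there is $c_B>0$ such that*
$$\langle x-z,\Phi x-\Phi z\rangle\ge c_B\|x-z\|^{\max(p,p')},\qquad x,z\in B.$$

*If $p\ge2$, the constant $c_B$ can be chosen independently of $B$.*

*Proof.* If $V:X\to L^p$ is an isomorphism, these properties pass from $\Phi$ to $V^*\Phi V$. So let $X=L^p$.

Suppose first that $2\le p\le4$. For $f=\sum c_kh_k$, define
$$\Phi f=\sum_k\Big(\sum_{j\le k,\ I_j\supset I_k}c_j^2\Big)^{\alpha}c_kh_k. \tag{4}$$
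If $j\le k$, then $I_j$ either contains $I_k$ or is disjoint from it. Hence the inner sum equals $|P_kDf(t)|^2$ for $t\in I_k$, and therefore
$$D(\Phi f)(t)=g(Df(t))\quad\text{for almost every }t.$$
By Lemmas 2.6(a) and 3.1, the series (4) converges in $L^{p'}$. The same lemmas and Hölder's inequality give
$$\|\Phi f-\Phi\tilde f\|\le C(\|f\|+\|\tilde f\|)^{p-2}\|f-\tilde f\|,\qquad\langle f-\tilde f,\Phi f-\Phi\tilde f\rangle\ge c\|f-\tilde f\|^p. \tag{5}$$
Since $\Phi0=0$, this proves (ii) and (iii). By Lemma 2.4(b) and (c), $\Phi$ is onto. By (5), it is injective and has a Hölder continuous inverse.

Each Haar coefficient of $\Phi f$ is a continuous function of finitely many Haar coefficients of $f$. Since $\Phi$ is bounded on bounded sets, it is weakly continuous. Conversely, if $\Phi f_i\rightharpoonup\varphi$, then $(f_i)$ is bounded by (ii), and every weak subsequential limit $f$ satisfies $\Phi f=\varphi$. So $\Phi^{-1}$ is weakly continuous, and (i) holds.

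Now let $4/3\le p<2$, so that $2<p'\le4$. Let $\Psi:L^{p'}\to L^p$ be the mapping just constructed, and put $\Phi=\Psi^{-1}$. Property (i) is inherited. Since $\|\Psi\varphi\|$ is comparable to $\|\varphi\|^{p'-1}$, property (ii) follows from that of $\Psi$. Finally, (5) gives $\langle x-z,\Phi x-\Phi z\rangle\ge c\|\Phi x-\Phi z\|^{p'}$. As $\Psi$ is Lipschitz on bounded sets, (iii) follows. $\square$

## 4. Nonexistence for $p>4$ and $p<4/3$

The exponent $4$ comes from the factor $n^2$ in the following inequality.

**Lemma 4.1.** *Let $G$ be a weakly continuous monotone mapping of a Hilbert space into itself. Let $(e_i)$ be an infinite orthonormal sequence, and write $e_I=\sum_{i\in I}e_i$. For $\theta>0$, put $\gamma=\limsup_i\langle e_i,G(2\theta e_i)\rangle$. Then, for every $n\ge1$,*
$$\liminf_{\#I=n,\ \min I\to\infty}\langle e_I,G(\theta e_I)\rangle\le2n^2\gamma. \tag{6}$$

*Proof.* Let $f_m(t)$ denote the left side of (6) with $m,t$ in place of $n,\theta$, and put $f_0=0$. These numbers are finite because $G$ is bounded on bounded sets. Also $\gamma\ge\lim_i\langle e_i,G0\rangle=0$. We claim that
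$$f_m(s)\le f_{m-1}(t)+\frac{t}{t-s}\,\gamma,\qquad0<s<t\le2\theta. \tag{7}$$

Choose vectors $w_l=e_{E_l}$ with $\#E_l=m-1$, $\min E_l\to\infty$ and $\langle w_l,G(tw_l)\rangle\to f_{m-1}(t)$. For $m=1$, take $w_l=0$. Fix $i$ and put $z_l=s(e_i+w_l)$. Monotonicity at the points $z_l$ and $tw_l$ can be written as
$$(t-s)\langle e_i+w_l,Gz_l\rangle\le t\langle e_i,Gz_l\rangle-s\langle e_i,G(tw_l)\rangle+(t-s)\langle w_l,G(tw_l)\rangle.$$
Since $w_l\rightharpoonup0$, the right side tends to
$$t\langle e_i,G(se_i)\rangle-s\langle e_i,G0\rangle+(t-s)f_{m-1}(t).$$
By monotonicity, $\langle e_i,G(se_i)\rangle\le\langle e_i,G(2\theta e_i)\rangle$. Choosing $l$ sufficiently large for each $i$ and letting $i\to\infty$ proves (7).

Now put $t_m=(2-m/n)\theta$. By (7), $f_m(t_m)\le f_{m-1}(t_{m-1})+2n\gamma$. Summing over $m=1,\dots,n$ gives (6). $\square$

**Remark 4.2.** Take $r\ge1$, $n=\lceil r^2\rceil$ and $\theta=r/\sqrt n$ in (6). Then every weakly continuous monotone mapping $G$ on an infinite dimensional Hilbert space satisfies
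$$\inf_{|x|=r}\langle x,Gx\rangle\le8r^4\sup_{|z|\le2}|Gz|.$$
The mapping (2) with $p=4$ shows that the power $r^4$ cannot be lowered.

We next apply Lemma 4.1 in many small blocks. Let $H=\ell^2(\ell^2)$ be the Hilbert space of sequences $a=(a_j)$ with blocks $a_j\in\ell^2$. Put
$$[a]_r=\Big(\sum_j|a_j|^r\Big)^{1/r}\in[0,\infty].$$
For $p>2$ we have $[a]_p\le|a|\le[a]_{p'}$.

**Proposition 4.3.** *Let $p>4$, and let $S$ be a weakly closed maximal monotone operator on $H$ with $0\in S(0)$. For every $L>0$ there is $(a,b)\in S$ such that*
$$[a]_p+[b]_{p'}\ge L\qquad\text{and}\qquad\langle a,b\rangle\le1.$$

*Proof.* By Lemma 2.4(d), each $z\in H$ has a unique decomposition $z=a+b$ with $(a,b)\in S$. Put $Gz=b$. Then $G$ is monotone and nonexpansive, and $G0=0$. If $z_l\rightharpoonup z$, every weak subsequential limit $b$ of the bounded sequence $(Gz_l)$ satisfies $(z-b,b)\in S$. Hence $G$ is weakly continuous.

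It suffices to find $z$ such that
$$[z]_p^p+[Gz]_{p'}^{p'}\ge L^p+L^{p'},\qquad\langle z,Gz\rangle\le1. \tag{8}$$
Indeed, one of $[z]_p$ and $[Gz]_{p'}$ is then at least $L$, and both are at most $[a]_p+[b]_{p'}$. Moreover $\langle a,b\rangle\le\langle z,Gz\rangle$.

Put $\Lambda=L^p+L^{p'}+1$ and $A=\Lambda+3$. Since $p>4$, we can choose $n\ge4$ with
$$n^{p/2-2}\ge(2A)^p.$$
Let $\theta=n^{-1/2}$.

*Claim.* For every $z\in H$ and every $j$, there are $r\in\{2\theta,1\}$, $\beta\in[0,1]$ and a weakly null sequence $(u_l)$ in the $j$-th block such that
$$|u_l|=r,\qquad\langle u_l,G(z+u_l)\rangle\to r\beta,\qquad Ar\beta\le r^p+\beta^{p'}. \tag{9}$$

The condition $\beta\in[0,1]$ is automatic, because $0\le\langle u_l,G(z+u_l)-Gz\rangle\le r^2$ and $r\le1$. Let $(e_i)$ be the unit vector basis of the $j$-th block, and put $\gamma=\limsup_i\langle e_i,G(z+2\theta e_i)\rangle$.

If $\gamma\ge(2A\theta)^{p-1}$, take a subsequence of $(2\theta e_i)$ along which this upper limit is attained. Then $r=2\theta$ and $\beta=\gamma$. Since $\beta^{p'-1}\ge Ar$, (9) holds.

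If $\gamma<(2A\theta)^{p-1}$, apply Lemma 4.1 to $G(z+\cdot)$. It gives a weakly null sequence of vectors $\theta e_I$, of norm $r=1$, for which
$$A\beta\le2An^2\theta\gamma\le n^2(2A\theta)^p\le1 .$$
So (9) holds in this case too, and the claim is proved.

We now construct vectors $z^j$, supported in the first $j$ blocks, and numbers $\mu_j$ such that
$$\sum_{i\le j}\big(|z^j_i|^p+|(Gz^j)_i|^{p'}\big)>\mu_j-1,\qquad A\langle z^j,Gz^j\rangle<\mu_j+1. \tag{10}$$
Start with $z^0=0$ and $\mu_0=0$. Given $z=z^{j-1}$, apply the claim and set $\mu_j=\mu_{j-1}+r^p+\beta^{p'}$. Since $G(z+u_l)\rightharpoonup Gz$, we have
$$\liminf_l|(G(z+u_l))_i|\ge|(Gz)_i|\quad(i<j).$$
By (9), we also have $\liminf_l|(G(z+u_l))_j|\ge\beta$ and
$$\langle z+u_l,G(z+u_l)\rangle\to\langle z,Gz\rangle+r\beta.$$
The inequalities (10) are strict at stage $j-1$, so they hold at stage $j$ for $z^j=z+u_l$ with $l$ large.

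Each increment $\mu_j-\mu_{j-1}$ lies in $[(2\theta)^p,2]$. Hence $\Lambda\le\mu_j<\Lambda+2$ for some $j$. For this $j$, (10) gives (8). $\square$

**Lemma 4.4.** *Let $p>4$, and let $T$ be a weakly closed maximal monotone operator on $L^p$. Let $(x,y)\in T$ with $x\in\operatorname{int}\operatorname{dom}T$. Then, for every integer $i\ge1$, there is $(x+u_i,y+v_i)\in T$ such that $u_i$ vanishes outside $(0,1/i)$ and*
$$\|u_i\|+\|v_i\|\ge i,\qquad\langle u_i,v_i\rangle\le1.$$

*Proof.* Choose disjoint nonempty open intervals $E_j\subset(0,1/i)$, $j\ge1$. Let $(r_{jk})_k$ be the Rademacher functions transplanted to $E_j$ and normalized in $L^p$. Define $U:H\to L^p$ by $Ua=\sum_{j,k}a_{jk}r_{jk}$. Lemma 2.6(b) and duality give
$$[a]_p\le\|Ua\|\le B_p[a]_p\le B_p|a|,\qquad[U^*v]_{p'}\le B_p\|v\|. \tag{11}$$
The operator $S(a)=U^*(T(x+Ua)-y)$ is maximal monotone by Corollary 2.5(a), and $0\in S(0)$.

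We check that $S$ is weakly closed. For $(x+u,y+v)\in T$ and $(x+z,y_z)\in T$, monotonicity gives
$$\langle z,v\rangle\le\langle u,v\rangle+\langle u-z,y-y_z\rangle. \tag{12}$$
Let $a^l\rightharpoonup a$ and $b^l=U^*v^l\rightharpoonup b$, where $y+v^l\in T(x+Ua^l)$. Then $\langle Ua^l,v^l\rangle=\langle a^l,b^l\rangle$ is bounded. By Lemma 2.4(a), we can choose $y_z$ uniformly bounded for $z$ in a small ball about $0$. Taking the supremum over this ball in (12) shows that $(v^l)$ is bounded. A weak subsequential limit $v$ satisfies $y+v\in T(x+Ua)$ and $b=U^*v$. Thus $(a,b)\in S$.

Apply Proposition 4.3 with $L=iB_p$. Put $u_i=Ua$, and choose $v_i$ with $b=U^*v_i$ and $y+v_i\in T(x+u_i)$. The conclusion follows from (11). $\square$

Lemma 4.4 already excludes coercive admissible monotone mappings on $L^p$. However, a monotone operator can be onto without being coercive, as skew linear isomorphisms show. The following theorem covers this possibility as well.

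**Theorem 4.5.** *Let $p>4$ or $1<p<4/3$, and let $X$ be isomorphic to $L^p$. If $T:X\to2^{X^*}$ is maximal monotone and weakly closed, then $\operatorname{dom}T$ or $\operatorname{ran}T$ has empty interior.*

*Proof.* We may take $X=L^p$. The inverse $T^{-1}$ is maximal monotone and weakly closed on $L^{p'}$, so we may also assume $p>4$.

Suppose that both interiors are nonempty. After translations, both contain $0$. By Lemma 2.4(a), there are $\delta,M>0$ such that, for $\|x\|\le\delta$ and $\|q\|\le\delta$, the sets $T(x)$ and $T^{-1}(q)$ are nonempty and bounded in norm by $M$. Put $\kappa=1+M/\delta$.

*Claim.* If $(x,y)\in T$, $\|x\|<\delta$ and $\sigma>0$, then there is $(x^+,y^+)\in T$ with
$$\|x^+\|^p\le\|x\|^p+2(\kappa\sigma)^p,\qquad\|y^+\|^2\ge\|y\|^2+\tfrac12(p'-1)\sigma^2. \tag{13}$$

Take $u_i,v_i$ from Lemma 4.4. For $\|q\|\le\delta$ and $x_q\in T^{-1}(q)$, monotonicity gives
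$$\langle u_i,q\rangle\le\langle u_i,v_i\rangle+\langle u_i,y\rangle+\langle x-x_q,y+v_i-q\rangle.$$
Taking the supremum over $q$, we get
$$\big(\delta-\|y\mathbf 1_{(0,1/i)}\|\big)\|u_i\|\le1+(\delta+M)(\|v_i\|+M+\delta).$$
Hence $\|v_i\|\to\infty$. Put $\hat u_i=u_i/\|v_i\|$ and $\hat v_i=v_i/\|v_i\|$. The same estimate gives $\limsup\|\hat u_i\|\le\kappa$. Since the supports shrink, $\hat u_i\rightharpoonup0$. Dividing (12) by $\|v_i\|$ now shows that $\limsup\langle z,\hat v_i\rangle\le0$ for every $z$ near $0$. Therefore $\hat v_i\rightharpoonup0$.

Let $\xi_i=x+\sigma\hat u_i$ and $\eta_i=y+\sigma\hat v_i$. The shrinking supports and Lemma 2.6(c), respectively, give
$$\limsup\|\xi_i\|^p\le\|x\|^p+(\kappa\sigma)^p,\qquad\liminf\|\eta_i\|^2\ge\|y\|^2+(p'-1)\sigma^2. \tag{14}$$

It remains to move $(\xi_i,\eta_i)$ onto the graph. We use a standard argument on enlargements of monotone operators (compare [5]). Put $\tau_i=\sigma/\|v_i\|$, which tends to $0$, and take $i$ so large that $\tau_i<1$. For any $(x',y')\in T$, the quadratic function
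$$\phi(t)=\langle x+tu_i-x',\,y+tv_i-y'\rangle$$
is nonnegative at $0$ and $1$. Hence
$$\langle\xi_i-x',\eta_i-y'\rangle=(1-\tau_i)\phi(0)+\tau_i\phi(1)-\tau_i(1-\tau_i)\langle u_i,v_i\rangle\ge-\tau_i.$$
By Lemma 2.4(d), there is $(x_i,y_i)\in T$ with $y_i+J(x_i-\xi_i)=\eta_i$. Substituting this pair for $(x',y')$ gives
$$\|x_i-\xi_i\|^2=\|y_i-\eta_i\|^2\le\tau_i .$$
By (14), the pair $(x_i,y_i)$ satisfies (13) for large $i$. This proves the claim.

For an integer $m$, define $\sigma$ by $\sigma^2=4M^2/((p'-1)m)$. Since $p>2$, we have $2m(\kappa\sigma)^p<\delta^p$ for large $m$. Starting from any $(0,y_0)\in T$, we can then apply the claim $m$ times without leaving $\{\|x\|<\delta\}$. The final pair satisfies $\|y\|^2\ge2M^2$, contrary to the choice of $M$. $\square$

**Corollary 4.6.** *Let $1<p<\infty$. A weakly continuous monotone mapping of $L^p$ onto $L^{p'}$ exists if and only if $4/3\le p\le4$.*

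*Proof.* Such a mapping is weakly closed, and it is maximal monotone by Corollary 2.5(b) with $K=L^p$. Apply Theorems 4.5 and 3.2. $\square$

## 5. Complementarity Problems in Spaces Isomorphic to $L^p$

We first show that $\Phi$ can replace the duality mapping in the regularization of monotone problems. The convergence argument is Browder's [4]. What Theorem 3.2 adds is that the regularized mapping remains admissible, and that (iii) holds.

**Theorem 5.1.** *Let $X$ be isomorphic to $L^p$, where $4/3\le p\le4$, and let $\Phi$ be as in Theorem 3.2. Let $K\subset X$ be a closed convex cone, and let $F:K\to2^{X^*}$ be admissible and monotone. Then $F+\varepsilon\Phi$ is admissible and monotone for every $\varepsilon>0$, and $\mathrm{CP}(F+\varepsilon\Phi,q)$ has a unique solution $x_\varepsilon(q)$ for every $q\in X^*$. Moreover:*

(i) *If $\mathrm{CP}(F,q)$ is feasible, then $\varepsilon\Phi x_\varepsilon(q)\to0$ in norm as $\varepsilon\to0$.*

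(ii) *If $\mathrm{CP}(F,q)$ is solvable, then $x_\varepsilon(q)$ converges in norm to a solution as $\varepsilon\to0$. Otherwise $\|x_\varepsilon(q)\|\to\infty$.*

(iii) *If $N_K$ is weakly closed, then $q\mapsto x_\varepsilon(q)$ is weakly continuous for every $\varepsilon>0$.*

*Proof.* Admissibility and monotonicity follow from Theorem 3.2. Put $T=F+N_K$. By Corollary 2.5(b) and Lemma 2.4(b), $T+\varepsilon\Phi$ is maximal monotone. It is coercive because $0\in\operatorname{dom}T$, so it is onto. Strict monotonicity gives uniqueness.

Write $x_\varepsilon=x_\varepsilon(q)$ and $q=y_\varepsilon+\varepsilon\Phi x_\varepsilon-k_\varepsilon$, where $y_\varepsilon\in F(x_\varepsilon)$, $k_\varepsilon\in K^*$ and $\langle x_\varepsilon,k_\varepsilon\rangle=0$. Suppose that $q=y-k$ with $x\in K$, $y\in F(x)$ and $k\in K^*$. Monotonicity of $F$ gives
$$\varepsilon\langle x_\varepsilon-x,\Phi x_\varepsilon\rangle\le\langle x_\varepsilon-x,k_\varepsilon-k\rangle\le\langle x,k\rangle. \tag{15}$$
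By Theorem 3.2(ii), $\varepsilon\|x_\varepsilon\|^p$ stays bounded as $\varepsilon\to0$. Hence $\varepsilon\|\Phi x_\varepsilon\|=O(\varepsilon^{1/p})$, which proves (i).

If $x_\varepsilon\rightharpoonup\hat x$ along a sequence $\varepsilon\to0$, then $q-\varepsilon\Phi x_\varepsilon\to q$ in norm, and maximality gives $q\in T(\hat x)$. This proves the second assertion of (ii).

If $x$ is a solution, (15) gives $\langle x_\varepsilon-x,\Phi x_\varepsilon\rangle\le0$, so $(x_\varepsilon)$ is bounded. Along a sequence with $x_\varepsilon\rightharpoonup\hat x$, we may take $x=\hat x$ and obtain
$$\langle x_\varepsilon-\hat x,\Phi x_\varepsilon-\Phi\hat x\rangle\le-\langle x_\varepsilon-\hat x,\Phi\hat x\rangle\to0.$$
Thus $x_\varepsilon\to\hat x$ in norm along that sequence. The limit satisfies $\langle\hat x-x,\Phi\hat x\rangle\le0$ for every solution $x$. By strict monotonicity, only one solution has this property. This proves (ii).

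If $N_K$ is weakly closed, so is $T+\varepsilon\Phi$, because $F+\varepsilon\Phi$ is admissible. Its inverse is single-valued and, by coercivity, bounded on bounded sets. It is therefore weakly continuous. $\square$

**Theorem 5.2.** *Let $X$ be isomorphic to $L^p$, where $1<p<\infty$. Let $K\subset X$ be a closed convex cone with nonempty interior such that $N_K$ is weakly closed. Then the following are equivalent.*

(a) *$4/3\le p\le4$.*

(b) *For some continuous monotone $F:K\to X^*$, the problem $\mathrm{CP}(F,q)$ has a unique solution for every $q\in X^*$, and the solution is a weakly continuous function of $q$.*

(c) *For some admissible monotone $F:K\to2^{X^*}$, the problem $\mathrm{CP}(F,q)$ is solvable for every $q\in X^*$.*

(d) *For some admissible monotone $F:K\to2^{X^*}$, the set $Q(F)$ of feasible data is of second Baire category in $X^*$.*

*Proof.* If (a) holds, then $\Phi|_K$ satisfies (b) and (c), by Theorem 5.1 applied to the zero mapping. Clearly (c) implies (d).

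If (b) holds, then $F+N_K$ is maximal monotone, with domain $K$ and range $X^*$. It is weakly closed because its inverse is weakly continuous. Theorem 4.5 gives (a).

Assume (d), and take $X=L^p$ without loss of generality. The operator $T=F+N_K$ is maximal monotone and weakly closed, with domain $K$. By Theorem 4.5, it suffices to show that its range has an interior point.

The set $Q(F)$ is the union of the sets $F(\{x\in K:\|x\|\le m\})-K^*$, $m\ge1$. Each of them is closed, being the sum of a weakly compact set and a weakly closed set. So (d) implies that $Q(F)$ has nonempty interior. We show that $\operatorname{int}Q(F)\subset\operatorname{ran}T$, by the method of Brezis and Haraux [2].

Let $q\in\operatorname{int}Q(F)$, and choose $x_\varepsilon$ with $q\in T(x_\varepsilon)+\varepsilon Jx_\varepsilon$ for $0<\varepsilon\le1$. For each sufficiently small $w\in X^*$, write $q+w=y-k$ with $x\in K$, $y\in F(x)$ and $k\in K^*$. As in (15),
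$$\langle x_\varepsilon-x,w\rangle\le\langle x,k\rangle-\varepsilon\langle x_\varepsilon-x,Jx_\varepsilon\rangle\le\langle x,k\rangle+\tfrac14\|x\|^2 .$$
By the uniform boundedness principle, $(x_\varepsilon)$ is bounded. Any weak subsequential limit $\hat x$ as $\varepsilon\to0$ satisfies $q\in T(\hat x)$ by maximality. $\square$

**Corollary 5.3.** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $1<p<\infty$, and let $X=W^{1,p}(\Omega)$. The equivalences of Theorem 5.2 hold for $K=X$. If $p>d$, they also hold for the obstacle cone $K=\{x\in X:x\ge0\}$.*

*Proof.* The space $W^{1,p}(\Omega)$ is isomorphic to $L^p$ (see [14]), and the case $K=X$ is immediate.

If $p>d$, then $X$ embeds compactly into $C(\overline\Omega)$. In particular, the constant $1$ is interior to the obstacle cone. Let $x_i\in K$ and $k_i\in K^*$ satisfy $\langle x_i,k_i\rangle=0$, $x_i\rightharpoonup x$ and $k_i\rightharpoonup k$. Then $x\in K$, $k\in K^*$ and
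$$|\langle x,k_i\rangle|=|\langle x-x_i,k_i\rangle|\le\|x-x_i\|_\infty\langle1,k_i\rangle\to0.$$
Hence $\langle x,k\rangle=0$, and $N_K$ is weakly closed. $\square$

**Remark 5.4.** Theorem 5.2 limits the extension to reflexive spaces proposed in [11]. In finite dimensions, strict feasibility persists under small changes of $q$. For $p\notin[4/3,4]$ and a cone as in Theorem 5.2, every admissible monotone problem is infeasible for all $q$ outside a set of first category. No such problem can therefore satisfy a sufficient condition for solvability that is stable under small changes of $q$.

## Conclusion

A weakly continuous monotone substitute for the duality mapping of $L^p$ exists exactly when $4/3\le p\le4$. In this range, admissible monotone complementarity problems can be regularized within their own class on every closed convex cone. Outside it, they are generically infeasible on cones with nonempty interior and weakly closed complementarity set. The negative result does not cover cones with empty interior. In particular, we leave open for which $p\notin[4/3,4]$ the cone of nonnegative functions in $L^p$ carries a weakly continuous coercive monotone mapping.
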